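\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Glass Transition in the Spike-Train Ensemble: Polychronous Order with One Spike per Neuron and Broad Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Boltzmann ensemble of spike trains introduced by Pyrzowski, Messio, Marrelec and Markiewicz can undergo a glass transition. We study the sector in which every neuron fires once in a periodic window of $K$ bins, a spike is supported by $\theta\ge2$ coincident inputs, and the quenched delays are spread on the scale of the window. Neurons have $d=K^{\gamma+o(1)}$ inputs, $0\le\gamma<1$. The number of neurons tends to infinity before $K$.

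In the critical temperature range, and for any wiring with degrees at most $2d$, the quenched free energy reduces to that of a gas of subgraphs with at most $\gamma$ independent loops per synapse. For random wiring with sufficiently large fixed in-degree and uniform delays, there is a glass phase if $\gamma<1-1/\theta$ and none if $\gamma>1-1/\theta$. We locate the critical inverse temperature up to an error that vanishes as $K\to\infty$. In the glass, the cross-correlograms of a positive fraction of all neuron pairs are not flat, although the population rate is flat at every temperature.

For random wiring with $d\to\infty$ and $\gamma=0$, we obtain in closed form, on both sides of the transition, the free energy and the fraction of neurons in large time-locked groups.
\end{abstract}

\maketitle

\section{Introduction}

Pyrzowski, Messio, Marrelec and Markiewicz \cite{Source} have proposed an equilibrium ensemble whose microstates are entire spike rasters. A raster has low energy when its spikes coincide with the delayed input that the same raster generates. Their analytical treatment averages over the network, linearizes the threshold and keeps only the population rate. Their simulations show more than this treatment can express. Some cold rasters contain disordered webs of precisely timed spikes, which they describe as glassy and compare with the polychronous groups of Izhikevich \cite{Izh}.

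This raises a basic question about the ensemble. Can such structure be a phase of the infinite network? If so, what is its order parameter, and when does it appear? An answer must retain both the hard threshold and the particular realization of the delays.

We answer these questions when each neuron fires once per window and the delays are broadly distributed. Let $K$ be the number of time bins, $\theta$ the threshold and $d=K^{\gamma+o(1)}$ the number of inputs per neuron. We take the size $N$ of the network to infinity first, and then take $K$ large. The mechanism is a competition between two entropies. Each synapse used to support a spike can be chosen in about $d$ ways. Each closed loop of such synapses needs an accidental relation among the delays, which has probability about $1/K$. The network can therefore afford $\gamma$ loops per synapse. Cooling increases the number of supported spikes until some part of the network exhausts this allowance.

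Theorem~\ref{thm:red} shows that, in the critical range of temperatures, this constraint is the only effect that quenching the delays has on the free energy. It holds for any wiring with degrees at most $2d$ and any delay law with bounded density on the scale of the window. Theorem~\ref{thm:glass} treats uniform delays on a random wiring with sufficiently large fixed in-degree. It shows that long-range order in relative spike times sets in where the constraint becomes active. This happens at a finite temperature if $\gamma<1-1/\theta$, and never if $\gamma>1-1/\theta$. Theorem~\ref{thm:forest} solves the randomly wired model explicitly when $d\to\infty$ with $\gamma=0$.

Section~\ref{sec:model} defines the model and reviews related work. Section~\ref{sec:red} derives the reduction, Sec.~\ref{sec:phases} establishes the two phases, and Sec.~\ref{sec:groups} describes the groups. Section~\ref{sec:disc} discusses consequences and limitations. Two combinatorial arguments are given in the appendices.

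\section{Spike-train ensemble with one spike per neuron}
\label{sec:model}

\subsection{Network model}

The wiring $G$ is a directed graph on $N$ neurons, with unit excitatory weights. Time is the cyclic group $\ZZ_K$. The synapses $e=(i\to j)$ carry independent delays $\Delta_e$, whose common law $p$ modulo $K$ satisfies
\begin{equation}
\max_\tau p(\tau)\le B/K \label{eq:broad}
\end{equation}
for a fixed constant $B$. The delays are \emph{uniform} if $p\equiv1/K$. In the \emph{random wiring}, every neuron has $d$ ordered inputs whose sources are independent and uniform among the $N$ neurons. Throughout, $\theta\ge2$ is a fixed integer, $d=d(K)\ge\theta$, and
\begin{equation}
\frac{\log d}{\log K}\to\gamma\in[0,1),\qquad \kappa=\frac1{1-\gamma}.
\end{equation}
A fixed number of inputs corresponds to $\gamma=0$.

\subsection{Microstates and order parameter}

A microstate is a vector $x\in\ZZ_K^N$ of spike times. A synapse $e=(i\to j)$ is \emph{live} if $x_j-x_i=\Delta_e$. Neuron $j$ is \emph{supported} if the number $V_j(x)$ of its live inputs is at least $\theta$. With $n(x)$ the number of supported neurons, the ensemble is
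\begin{equation}
P(x)=Z^{-1}e^{\beta n(x)},\qquad Z=\sum_xe^{\beta n(x)}. \label{eq:gibbs}
\end{equation}
This is the discrete hard-threshold ensemble of Ref.~\cite{Source} with a one-bin response kernel, $N$ spikes in total, and a refractory period that forbids a second spike in the window. Brackets $\langle\cdot\rangle$ denote Gibbs averages and $\E$ the average over the network.

We measure temperature by $y$ or $f$, where
\begin{equation}
q=\PP\big(\mathrm{Bin}(d,1/K)\ge\theta\big),\qquad y=(e^\beta-1)q,\qquad f=\frac y{1+y}.
\end{equation}
Here $q=(1+O(d/K))\binom d\theta K^{-\theta}$. For uniform delays on the random wiring, $\E Z=K^N(1+y)^N$, and the annealed fraction of supported neurons is
\begin{equation}
\tilde f=\partial_\beta\log(1+y)=\frac{y+q}{1+y}\in[f,f+q]. \label{eq:ftilde}
\end{equation}

The normalized cross-correlogram of two neurons is $C_{ik}(\tau)=K\langle\one[x_k-x_i=\tau]\rangle$. Our order parameter, of Edwards--Anderson type, is
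\begin{equation}
\chi=\frac1{N^2K}\sum_{i,k,\tau}\big(C_{ik}(\tau)-1\big)^2=K\Big\langle\sum_\tau\nu_\tau^2\Big\rangle-1. \label{eq:chi}
\end{equation}
In the last expression, $\nu_\tau$ is the fraction of neurons with $x_i-x_i'=\tau$ in two independent samples from the same network. We call the ensemble \emph{glassy} if $\liminf_N\E\chi>0$ while the population rate is flat.

For uniform delays the rate is always flat. Indeed, for any $s\in\ZZ_K^N$, the map $x_i\mapsto x_i+s_i$, $\Delta_{i\to j}\mapsto\Delta_{i\to j}+s_j-s_i$ preserves the energy and the law of the delays. Averaged over the delays, a sample from Eq.~\eqref{eq:gibbs} is therefore exactly uniform on $\ZZ_K^N$, at every $\beta$.

``With high probability'' refers to $N\to\infty$ at fixed $K$. We write $X\simeq Y$ if, for every $\epsilon>0$ and all sufficiently large $K$, $|\log X-\log Y|\le\epsilon N$ with high probability. Constants $C$ do not depend on $N$, $K$ or $d$. Changing the inputs of one neuron changes $\log Z$ by at most $\beta$, so the bounded differences inequality \cite{BLM} gives
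\begin{equation}
\PP\big(|\log Z-\E\log Z|\ge tN\big)\le2e^{-2t^2N/\beta^2}. \label{eq:conc}
\end{equation}

\subsection{Relation to earlier work}

Polychronous groups have mostly been studied by enumeration in finite simulated networks \cite{Izh,Maier,Carneiro}. The model \eqref{eq:gibbs} is a many-body relative of the Potts gauge glass \cite{NS}, from which the symmetry argument above is taken. The fully connected version of that glass has been analysed with replicas \cite{MMP,Reentrance}. Rigorous variational characterizations of condensation thresholds and free energies exist for various diluted models \cite{CKPZ,Panchenko}. We do not use them. Large $K$ allows a direct combinatorial evaluation, starting from a random-cluster expansion of the kind used for unique games \cite{Coulson}.

The closest precedent for our threshold is due to Ding and Du \cite{DingDu}. They showed that a densest-subgraph condition governs the detection of correlation between two random graphs. We borrow their idea of truncating a second moment by subgraph density, their sprinkling argument, and their use of the theory of Anantharam and Salez \cite{AS}. Here we also evaluate the free energy beyond the threshold and prove order in the Gibbs measure. The combination of a weak second-moment bound with concentration goes back to Frieze \cite{Frieze}. The gas that we obtain at $\gamma=0$ is a directed variant of the hyperforest model of Bedini, Caracciolo and Sportiello \cite{BCS}.

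\section{Reduction to a gas of sparse support patterns}
\label{sec:red}

\subsection{Patterns and their weights}

A \emph{star} is a set of $\theta$ synapses with a common target, its \emph{head}. A \emph{pattern} $F$ is a union of $n(F)$ stars with distinct heads. A raster $x$ defines the pattern $F(x)$ formed by the first $\theta$ live inputs of each supported neuron, in a fixed ordering of the inputs.

When we discuss cycles and components, we ignore directions. For a set $H$ of synapses with $v(H)$ endpoints and $c(H)$ components, let $\ell(H)=|H|-v(H)+c(H)$ be its number of independent loops. We call $F$ \emph{$\gamma$-sparse} if
\begin{equation}
\ell(H)\le\gamma|H|\qquad\text{for every }H\subseteq F.
\end{equation}
Thus $0$-sparse patterns are forests. Let $e_F(U)$ be the number of synapses of $F$ inside a set $U$ of neurons, and put
\begin{equation}
D_\kappa(F)=\max_U\big(e_F(U)-\kappa|U|\big)\ge0.
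\end{equation}
Since $\ell(H)\ge|H|-v(H)$, a $\gamma$-sparse pattern has $D_\kappa=0$. Define
\begin{equation}
a(x,F)=K^{-N}e^{\beta n(F)}\prod_{(i\to j)\in F}p(x_j-x_i),\qquad a(F)=\sum_xa(x,F),\qquad \Xi_\gamma=\sum_{F\ \gamma\text{-sparse}}a(F).
\end{equation}
The sum $\Xi_\gamma$ does not depend on the realization of the delays. If $F$ is a forest, or if the delays are uniform, then $a(F)=w^{n(F)}$ with $w=e^\beta K^{-\theta}$.

\begin{theorem}\label{thm:red}
Assume Eq.~\eqref{eq:broad}, and let $y$ tend to a positive finite limit as $K\to\infty$. Let $G$ be any directed graph, without self-connections or repeated synapses, whose in-degrees are at most $2d$ and whose out-degrees, if $\gamma>0$, are also at most $2d$. Then
\begin{equation}
Z\simeq K^N\,\Xi_\gamma .
\end{equation}
If $\gamma\ge1-1/\theta$, then also $Z\simeq\E_\Delta Z$, the average being over the delays alone. The same conclusions hold for the random wiring and, if $\gamma>0$, for the directed Erd\H os--R\'enyi graph of mean degree $d$.
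\end{theorem}

The rest of this section proves the theorem. We write $a(\mathcal F)$ for the total weight of a family of patterns. Since $e^\beta\le C(K/d)^\theta$, adding a star multiplies $a(x,F)$ by at most $Cd^{-\theta}$. A neuron is the head of at most $(2d)^\theta$ stars. Hence, if $\mathcal F^\epsilon$ consists of the patterns obtained by adding at most $\epsilon N$ stars to a member of $\mathcal F$,
\begin{equation}
a(\mathcal F^\epsilon)\le a(\mathcal F)\sum_{k\le\epsilon N}\binom NkC^k\le e^{s(\epsilon)N}a(\mathcal F),\qquad \lim_{\epsilon\to0}s(\epsilon)=0. \label{eq:add}
\end{equation}
At most $(2d)^{\theta-k}$ stars contain $k\ge1$ given synapses. If $\mathcal F$ is closed under deletion of stars, deleting the stars that contain a synapse of $H$ therefore gives
\begin{equation}
a\big(\{F\in\mathcal F:H\subseteq F\}\big)\le(C/d)^{|H|}\,a(\mathcal F). \label{eq:spread}
\end{equation}

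The two random graphs reduce to the deterministic case. Delete self-connections and repeated synapses, whose expected number is bounded in $N$. If $\gamma>0$, also delete all synapses into neurons of in-degree above $2d$, and then all synapses out of neurons of out-degree above $2d$. With high probability there are at most $Ne^{-d/C}$ of these. The changes in $\log Z$ and $\log\E_\Delta Z$ are at most $\beta$ per deleted synapse, and the change in $\log\Xi_\gamma$ is at most $C$ per deleted synapse. All three are negligible. For the rest of the section $G$ is fixed.

\subsection{Upper bound: the cost of loops}

\begin{lemma}\label{lem:loops}
For any wiring with at most $2dN$ synapses, with high probability every set $H$ of at most $\theta N$ synapses that is live for some $x$ satisfies $\ell(H)\le\gamma|H|+\delta_KN$, where $\delta_K\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
There are at most $(2dN)^m/m!\le d^me^{2N}$ sets of size $m$. Given the delays on a spanning forest of $H$, each remaining synapse must have one prescribed delay. So $H$ can be made live with probability at most $(B/K)^{\ell(H)}$. Outside an event of probability $(\theta N+1)e^{-N}$, every such $H$ therefore obeys $\ell(H)\log(K/B)\le|H|\log d+3N$.
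\end{proof}

Let $\mathcal D$ be the family of patterns with $\ell(F)\le\delta_KN$ if $\gamma=0$, and with $D_\kappa(F)\le\kappa\delta_KN$ if $\gamma>0$. It is closed under deletion of stars and contains all $\gamma$-sparse patterns. By Lemma~\ref{lem:loops}, with high probability it contains $F(x)$ for every $x$, and then
\begin{equation}
Z\le\sum_x\sum_{F\in\mathcal D}e^{\beta n(F)}\one[F\text{ is live for }x]. \label{eq:upper}
\end{equation}
The right side has mean $K^Na(\mathcal D)$. By Markov's inequality, $Z\le NK^Na(\mathcal D)$ with high probability.

\subsection{Gaining a margin}

The lower bound requires patterns that lie strictly inside the constraint. These carry almost all of the free energy.

\begin{lemma}\label{lem:margin}
For every $\epsilon>0$ there is $\gamma'$, with $\gamma'=0$ if $\gamma=0$ and $0<\gamma'<\gamma$ otherwise, such that $a(\mathcal D)\le2e^{s(3\epsilon)N}\,\Xi_{\gamma'}$ for all large $K$.
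\end{lemma}

\begin{proof}
If $\gamma=0$, a member of $\mathcal D$ becomes a forest after the deletion of at most $\delta_KN$ stars, and Eq.~\eqref{eq:add} applies.

If $\gamma>0$, sample $F\in\mathcal D$ with probability proportional to $a(F)$. By Eq.~\eqref{eq:spread}, the degree of each neuron in $F$ has second moment at most $C$. The expected number of synapses at neurons of degree above $b$ is thus at most $CN/b$. Fix $b\ge2$ so that this is at most $\epsilon N/4$. Apply Lemma~\ref{lem:prune} of Appendix~\ref{app:prune} with $\epsilon/b$ in place of $\epsilon$, and let $L,\delta,\gamma'$ be its constants.

The wiring has at most $2N(4d)^{m-1}$ cycles of length $m$. By Eq.~\eqref{eq:spread}, the expected number of cycles of length at most $L$ in $F$ is at most $C_LN/d$, which is below $\epsilon N/4$ for large $K$. So, with probability at least $1/2$, deleting at most $2\epsilon N$ stars leaves degrees at most $b$ and no such cycle. Once $\kappa\delta_K\le\delta$, Lemma~\ref{lem:prune} makes the result $\gamma'$-sparse by removing at most $\epsilon N/b$ neurons, hence at most $\epsilon N$ further stars. Equation~\eqref{eq:add} finishes the proof.
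\end{proof}

\subsection{Lower bound: sparse patterns are realized}

Let $X$ be the sum in Eq.~\eqref{eq:upper} restricted to $\gamma'$-sparse patterns, so that $\E X=K^N\Xi_{\gamma'}$. We claim that
\begin{equation}
\E X^2\le e^{\zeta N}(\E X)^2,\qquad\text{with }\beta^2\zeta\to0\text{ as }K\to\infty. \label{eq:second}
\end{equation}
If $\gamma=0$ this holds with $\zeta=0$, because a forest is live for exactly $K^{N-|F|}$ rasters whatever the delays.

Let $\gamma>0$. Fix $(x,F)$ and $H\subseteq F$, and consider the pairs $(x',F')$ with $F'\cap F=H$. Given that $F$ is live for $x$, the set $H$ is live for $x'$ exactly when $x'-x$ is constant on each component of $H$. Let $W_H$ be the sum of $a(x',F')$ over the pairs satisfying this condition, with the factors $p$ of the synapses of $H$ omitted. Then $\E X^2=K^{2N}\sum_{x,F}a(x,F)\sum_{H\subseteq F}W_H$.

To bound $W_H$, remove from $F'$ every star that touches an endpoint of $H$. This leaves a $\gamma'$-sparse pattern $F''$. For a head that receives $k\ge1$ synapses of $H$, the possible stars have total weight at most $(2d)^{\theta-k}e^\beta(B/K)^{\theta-k}\le C(K/d)^k$. Each neuron touches at most $Cd^\theta$ stars, so the sum over all other removed stars contributes at most $e^{Cv(H)}$. Finally, $a(x',F'')$ does not depend on the values of $x'$ at the endpoints of $H$, and the condition on $x'-x$ retains a fraction $K^{\ell(H)-|H|}$ of these values. Therefore
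\begin{equation}
W_H\le\Xi_{\gamma'}\,(C/d)^{|H|}K^{\ell(H)}\le\Xi_{\gamma'}\,(CK^{\gamma'}/d)^{|H|}.
\end{equation}
Summing over $H\subseteq F$ gives Eq.~\eqref{eq:second} with $\zeta=CK^{\gamma'}/d$. This is polynomially small in $K$, whereas $\beta=O(\log K)$.

The sum $X$ may count one raster many times. Let $Y$ retain only the pairs $(x,F)$ for which at most $4BdN/K$ synapses outside $F$ are live. Markov's inequality gives $\E Y\ge\E X/2$. For a given $x$, each retained pattern is obtained by omitting at most $4BdN/K$ synapses from a live set of size at most $(\theta+1)N$, and it has $n(F)\le n(x)$. Thus $Y\le e^{\epsilon N}Z$ for large $K$. The Paley--Zygmund inequality now gives
\begin{equation}
\PP\Big(Z\ge\tfrac14e^{-\epsilon N}K^N\Xi_{\gamma'}\Big)\ge\tfrac1{16}e^{-\zeta N}.
\end{equation}
For large $K$ we have $\zeta<2\epsilon^2/\beta^2$, so Eq.~\eqref{eq:conc} forces $Z\ge e^{-4\epsilon N}K^N\Xi_{\gamma'}$ with high probability.

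Together with the upper bound, Lemma~\ref{lem:margin} and $\Xi_{\gamma'}\le\Xi_\gamma\le a(\mathcal D)$, this proves $Z\simeq K^N\Xi_\gamma\simeq K^Na(\mathcal D)$. If $\gamma\ge1-1/\theta$, every pattern has $e_F(U)\le\theta|U|\le\kappa|U|$ and lies in $\mathcal D$. Then $\E_\Delta Z\le K^Na(\mathcal D)$, and Markov's inequality gives $Z\simeq\E_\Delta Z$. This completes the proof of Theorem~\ref{thm:red}.

\section{Phases of randomly wired networks}
\label{sec:phases}

\subsection{The critical point}

Let $F_f$ be the random pattern in which each neuron is independently a head with probability $f$, and each head has $\theta$ independent uniform sources. It converges locally to a multitype Galton--Watson tree. Anantharam and Salez \cite[Theorem~1]{AS} proved that the empirical law of the balanced loads converges along any locally convergent graph sequence whose limit has finite mean degree. The loads $\lambda_i$ sum to the number of edges and satisfy $D_\kappa=\sum_i(\lambda_i-\kappa)_+$. Hence the limit
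\begin{equation}
\bar D(f,\kappa)=\lim_{N\to\infty}N^{-1}\,\E D_\kappa(F_f)
\end{equation}
exists. It is nondecreasing in $f$. Changing one star changes $D_\kappa$ by at most $\theta$, so deviations of $D_\kappa/N$ from $\bar D$ have exponentially small probability. Define
\begin{equation}
f_c(\gamma)=\sup\{f\in[0,1]:\bar D(f,\kappa)=0\}.
\end{equation}
Appendix~\ref{app:forest} shows that
\begin{equation}
f_c(0)=f_*:=\frac{\theta+1-\sqrt{(\theta+1)^2-4}}{2\theta}. \label{eq:fstar}
\end{equation}
Taking $U$ to be all neurons gives $\bar D\ge\theta f-\kappa$. Thus $f_*\le f_c(\gamma)\le\kappa/\theta<1$ if $\gamma<1-1/\theta$. If $\gamma\ge1-1/\theta$, then $f_c=1$.

\begin{theorem}\label{thm:glass}
Consider the random wiring with uniform delays and $\gamma\ne1-1/\theta$. There is $d_0=d_0(\theta)$ with the following property. For every $\epsilon>0$ there are $c>0$ and $K_0$ such that, for all $K\ge K_0$ and all $\beta\ge0$:

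(a) If $d\ge d_0$ and $f\le f_c(\gamma)-\epsilon$, then as $N\to\infty$
\[
N^{-1}\log Z\to\log K+\log(1+y)\ \text{ in probability},\qquad \E\chi\to0 .
\]
If $\gamma>1-1/\theta$, this holds for every $\beta$.

(b) If $f\ge f_c(\gamma)+\epsilon$, then
\[
\limsup_{N\to\infty}N^{-1}\E\log Z\le\log K+\log(1+y)-c,\qquad\liminf_{N\to\infty}\E\chi>0 .
\]
\end{theorem}

Both conclusions hold at fixed $K$ and $d$. For $\gamma<1-1/\theta$ and $d\ge d_0$, they confine the transition to
\begin{equation}
\beta_c=\theta\log K-\log\binom d\theta+\log\frac{f_c}{1-f_c}+o(1)\qquad(K\to\infty).
\end{equation}
For the threshold $\theta=3$ used in Ref.~\cite{Source}, the dividing connectivity is $d=K^{2/3}$. When $\gamma=0$, the glass then forms once a fraction $(2-\sqrt3)/3\approx0.089$ of the spikes is supported.

\subsection{Uniform phase}

We prove part (a). Constants $C$ in this subsection depend only on $\theta$.

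\emph{Choice of truncation.} Put $f_1=f_c-\epsilon/2$. We need $\kappa'$ with $\bar D(f_1,\kappa')=0$, where $\kappa'=1$ if $\gamma=0$ and $\kappa'<\kappa$ otherwise. For $\gamma=0$ this follows from the definition of $f_c$. For $\kappa>\theta$ take $\kappa'=\theta$. Then $D_{\kappa'}$ vanishes identically, and no restriction on $\beta$ is needed below.

Let $1<\kappa<\theta$ and $\lambda=(1+\kappa)/2$. The expected number of sets of $m$ neurons that span at least $\lambda m$ synapses of $F_{f_1}$ is at most $\binom Nm2^{\theta m}(m/N)^{\lambda m}$. Hence there is $c_0>0$ such that, with high probability, every nonempty set of this kind has at least $c_0N$ neurons. Suppose that $\bar D(f_1,\kappa')>0$ for some $\kappa'\in(\lambda,\kappa)$. Then with high probability some $U$ has $|U|\ge c_0N$ and $e(U)>\kappa'|U|$. Fix $f_2\in(f_1,f_c)$ and add independent stars to obtain $F_{f_2}$. With high probability at least $(f_2-f_1)c_0^\theta N/2$ new stars have all their sources in $U$. Adjoining their heads to $U$ gives
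\[
0=\bar D(f_2,\kappa)\ge\tfrac12(\theta-\kappa)(f_2-f_1)c_0^\theta-(\kappa-\kappa').
\]
This is impossible for $\kappa'$ close to $\kappa$, so the required $\kappa'$ exists.

For $\sigma>0$, call $x$ \emph{good} if $D_{\kappa'}(F(x))\le\sigma N$. Put
\[
\psi_j(x)=1-f+\frac fq\,\one[V_j(x)\ge\theta],\qquad\hat Z=\frac Z{\E Z}=K^{-N}\sum_x\prod_j\psi_j(x),
\]
and let $\hat Z_\sigma$ be the contribution of the good rasters. When the law of the network is tilted by $\prod_j\psi_j(x)$, the pattern $F(x)$ is distributed as $F_{\tilde f}$. By Eq.~\eqref{eq:ftilde}, $\tilde f\le f_1$ for large $K$. Thus $\E(\hat Z-\hat Z_\sigma)$ is exponentially small in $N$.

\emph{Two replicas.} Fix $x,x'$. Let $U_\tau=\{i:x_i-x_i'=\tau\}$ and $u_\tau=K|U_\tau|/N$. An input of $j\in U_\tau$ is live in each raster with probability $1/K$, and in both with probability $u_\tau/K^2$. Let $m_j$ count the synapses of $F(x)$ into $j$ whose source is in $U_\tau$. These are exactly the ones that are also live for $x'$. If $x$ is good, then $\sum_{j\in U_\tau}m_j\le\kappa'|U_\tau|+\sigma N$. With $t(u)=\min(1,d/u)\ge1/K$, it follows that
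\begin{equation}
\one[x\text{ good}]\le K^{\sigma KN}\prod_\tau\prod_{j\in U_\tau}t(u_\tau)^{m_j-\kappa'}.
\end{equation}
The inputs of different neurons are independent. Write $\Lambda(u)=\log\E[\psi_j(x)\psi_j(x')\,t(u)^{m_j-\kappa'}]$ for a neuron in a class with $u_\tau=u$. The pairs with given class sizes then contribute to $\E[\hat Z_\sigma\hat Z]$ at most
\begin{equation}
K^{\sigma KN}e^{NS},\qquad S=\frac1K\sum_\tau u_\tau\big(\Lambda(u_\tau)-\log u_\tau\big). \label{eq:S}
\end{equation}

Let $J(u)$ be the probability that $j$ is supported in both rasters. Summing over pairs of stars that share $k$ synapses gives
\begin{equation}
J(u)\le Cq^2\sum_{k=0}^\theta(u/d)^k. \label{eq:J}
\end{equation}
The two liveness indicators of an input have correlation $(u-1)/(K-1)$. Expanding $\one[V_j\ge\theta]$ in the orthonormal product basis therefore gives $J(u)=q^2[1+\sum_{k\ge1}J_k(u-1)^k]$ with $J_k\ge0$. Equation~\eqref{eq:J} at $u=d+1$ shows that $\sum_kJ_kd^k\le C$. Since $\E[\psi_j(x)\psi_j(x')]=1+f^2(J/q^2-1)$, we obtain
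\begin{equation}
\Lambda(u)\le\alpha(u-1)+C(u-1)^2/d^2\quad(u\le d),\qquad\alpha=f^2J_1\in[0,C/d].
\end{equation}
For $u>d$, repeat the sum \eqref{eq:J}, taking the first star to be the one in $F(x)$. Then $m_j\ge k$, so $t^{m_j}$ cancels the factor $(u/d)^k$, and
\begin{equation}
\Lambda(u)\le\kappa'\log(u/d)+C\quad(d<u\le K).
\end{equation}

Let $I(u)=u\log u-u+1$. Since $\sum_\tau(u_\tau-1)=0$,
\[
S=\frac1K\sum_\tau\big[u_\tau\Lambda(u_\tau)-\alpha(u_\tau-1)-I(u_\tau)\big].
\]
For $u\le d$, the summand is at most $C(u-1)^2/d-I(u)$. The ratio $I(u)/(u-1)^2$ is decreasing, so it is at least $(\log d-1)/d$ on this range. The summand is thus at most $-I(u)/2$ when $d\ge d_0$. For $u>d$, the summand is at most $u[\kappa'\log(u/d)-\log u+C]$. The bracket is affine in $\log u$ and equals $C-\log d$ at $u=d$. At $u=K$ it equals $C-\log d$ if $\gamma=0$, and $(\kappa'/\kappa-1+o(1))\log K$ otherwise. So it is at most $-1$ for $d\ge d_0$ and large $K$.

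Consequently $S\le0$. Moreover, for each $\eta>0$ there is $c_\eta>0$, independent of $N$ and $\sigma$, such that $S\le-c_\eta$ whenever $\max_\tau|u_\tau-1|\ge\eta$.

\emph{Conclusion.} We have shown that $\E\hat Z_\sigma^2\le(N+1)^KK^{\sigma KN}$, while $\E\hat Z_\sigma\to1$. Since $\sigma$ is arbitrary at fixed $K$, the Paley--Zygmund inequality, Eq.~\eqref{eq:conc} and $\E\hat Z=1$ give $\hat Z=e^{o(N)}$ with high probability. Now choose $\sigma$ with $\sigma K\log K<c_\eta/2$. The rasters that are not good have exponentially small expected weight. So do the pairs with $x$ good and $\max_\tau|u_\tau-1|\ge\eta$, by Eq.~\eqref{eq:S}. Dividing by $\hat Z$ and $\hat Z^2$ respectively shows that $\nu$ converges to the uniform distribution. Equation~\eqref{eq:chi} gives $\E\chi\to0$.

\subsection{Glass phase}

We prove part (b), for which we may assume $\kappa<\theta$. The main step is an energy deficit: there is $c_1>0$ such that, for all large $K$ and all $f\ge f_c+\epsilon$,
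\begin{equation}
\limsup_{N\to\infty}N^{-1}\E\langle n\rangle\le f-c_1. \label{eq:deficit}
\end{equation}

\emph{Proof of the deficit.} By compactness, it suffices to consider sequences $K\to\infty$ along which $f$ converges. If $f\to1$, the claim follows from Lemma~\ref{lem:loops}, which gives $\max_xn(x)\le\kappa(1+\delta_K)N/\theta$.

Otherwise Theorem~\ref{thm:red} applies. Put $\bar y=w\binom d\theta$ and $\bar f=\bar y/(1+\bar y)$, so that $\bar y/y\to1$ and $\partial_\beta\bar y=\bar y$. Let $\pi$ be the product measure under which each neuron has, with probability $\bar f$, a uniformly chosen star of $G$. Then
\begin{equation}
\Xi_\gamma=(1+\bar y)^Ne^{-N\Gamma},\qquad\Gamma=-N^{-1}\log\pi(F\text{ is }\gamma\text{-sparse}). \label{eq:Gamma}
\end{equation}
Averaged over the wiring, $\pi$ is the law of $F_{\bar f}$. Sparse patterns have $D_\kappa=0$, whereas $\bar D(f_c+\epsilon/2,\kappa)>0$. Concentration of $D_\kappa$ and Markov's inequality therefore give $\Gamma\ge c_2>0$ with high probability, with $c_2$ independent of $K$.

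Let $\mu$ be $\pi$ conditioned on sparseness. Its relative entropy with respect to $\pi$ is $N\Gamma$. By subadditivity of entropy for product measures \cite{BLM}, this is at most the sum of the expected relative entropies of the one-neuron conditional laws. Given the other stars, the law at $j$ is that under $\pi$, conditioned on a set that includes the choice of no star. Hence
\[
N\Gamma\le\sum_j\E_\mu\log\big[(1+\bar y)\,\mu(j\text{ has no star}\mid\text{other stars})\big]\le(1+\bar y)\big(\bar fN-\E_\mu n\big),
\]
where we used $\log t\le t-1$. The last bracket equals $N\partial_\beta\Gamma$. Thus $\partial_\beta\Gamma\ge\Gamma/(1+\bar y)$, and $\Gamma(\beta+h)-\Gamma(\beta)\ge c_2h/(1+e\bar y)$ for $0<h\le1$.

Convexity of $\log Z$ and Theorem~\ref{thm:red}, applied at $\beta$ and $\beta+h$, give with high probability
\[
\frac{\langle n\rangle}N\le\frac{\log Z(\beta+h)-\log Z(\beta)}{hN}\le\bar f+h-\frac{c_2}{1+e\bar y}+\frac{o(1)}h ,
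\]
where $o(1)$ refers to $K\to\infty$. A small fixed $h$ yields Eq.~\eqref{eq:deficit}.

\emph{Free energy.} The difference $N^{-1}(\log\E Z-\E\log Z)$ is nonnegative, and its $\beta$-derivative is $\tilde f-\E\langle n\rangle/N$. Apply Eq.~\eqref{eq:deficit} with $\epsilon/2$, and integrate from the temperature at which $f=f_c+\epsilon/2$. Since $\partial_\beta f\le1$, the interval has length at least $\epsilon/2$. Fatou's lemma gives the first assertion of (b).

\emph{Order parameter.} Fix $K$ and $\beta$, and suppose that $\E\chi\to0$ along a subsequence of $N$. Let $\xi_i^\tau=K\one[x_i=\tau]-1$. Invariance under a common shift of all spike times gives $\langle\xi_i^\tau\xi_k^\tau\rangle=C_{ik}(0)-1$. For any function $\omega(x)$ with $|\omega|\le1$, and suitable signs $\varsigma_i$, the Cauchy--Schwarz inequality gives
\begin{equation}
\frac1N\sum_i|\langle\omega\,\xi_i^\tau\rangle|\le\Big\langle\Big(\frac1N\sum_i\varsigma_i\xi_i^\tau\Big)^2\Big\rangle^{1/2}\le(K\chi)^{1/4}.
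\end{equation}
Let $\langle\cdot\rangle^\circ$ be the Gibbs average with the inputs of neuron $1$ removed. Its density with respect to $\langle\cdot\rangle$ is at most $e^\beta$. Therefore
\[
\eta^\circ=\max_\tau\sup_{|\omega|\le1}\frac1N\sum_i|\langle\omega\,\xi_i^\tau\rangle^\circ|\le e^\beta(K\chi)^{1/4}
\]
tends to zero in mean. The sources $i_1,\dots,i_d$ of neuron $1$ are independent, uniform, and independent of $\langle\cdot\rangle^\circ$. Averaging over them one at a time, we get for all $\tau_0,\dots,\tau_d$
\[
\E\big|\langle\one[x_1=\tau_0,\,x_{i_1}=\tau_1,\dots,x_{i_d}=\tau_d]\rangle^\circ-K^{-d-1}\big|\le d\,\E\eta^\circ\to0 .
\]
Hence $r=\langle\one[V_1\ge\theta]\rangle^\circ\to q$ in probability, and
\[
\frac{\E\langle n\rangle}N=\E\,\frac{e^\beta r}{1+(e^\beta-1)r}\to\tilde f\ge f .
\]
This contradicts Eq.~\eqref{eq:deficit} and completes the proof of Theorem~\ref{thm:glass}.

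\section{Polychronous groups at low connectivity}
\label{sec:groups}

We call the connected components of $F(x)$ the \emph{groups} of the raster. Within a group, all relative spike times are fixed by the delays of the supporting synapses. This is the time-locking property of a polychronous group \cite{Izh}. Let $m_R$ be the fraction of neurons in groups of at most $R$ neurons, counting an isolated neuron as a group. With $f_*$ as in Eq.~\eqref{eq:fstar}, put $y_*=f_*/(1-f_*)$ and
\begin{equation}
g(y)=\Big[1-(y_*/y)^{1/\theta}\Big]_+,\qquad
\Psi(y)=\begin{cases}\log(1+y),&y\le y_*,\\ \log(1+y_*)-\log(1-g)-(1-\theta f_*)\,g,&y>y_*.\end{cases} \label{eq:Psi}
\end{equation}

\begin{theorem}\label{thm:forest}
Consider the random wiring with $\gamma=0$, any delay law satisfying Eq.~\eqref{eq:broad}, and fixed $y>0$.

(a) For any $d\ge\theta$, fixed or growing, $Z\simeq K^N(1+y)^N$ if and only if $y\le y_*$.

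(b) If $d\to\infty$, then $Z\simeq K^Ne^{N\Psi(y)}$. For a sample from the ensemble, $1-m_R$ tends to $g(y)$ in probability as $N\to\infty$, then $K\to\infty$, then $R\to\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:red}, $Z\simeq K^N\Xi_0$. Forests have weight $w^{n(F)}$ for every delay law, so Eq.~\eqref{eq:Gamma} holds.

(a) For $y>y_*$ we have $\Gamma\ge c_2>0$ as before. Appendix~\ref{app:forest} shows that $\ell(F_{f_*})=o(N)$ with high probability. For $y\le y_*$ we have $\bar f\le f_*+o(1)$, and each additional star adds at most $\theta$ loops. So for any $\epsilon>0$ and large $K$, with high probability $\pi(\ell(F)\le\epsilon N)\ge1/2$. Equation~\eqref{eq:add} gives $\Xi_0\ge\frac12e^{-s(\epsilon)N}(1+\bar y)^N$.

(b) We have $\E\Xi_0=(1+\bar y)^N\PP(F_{\bar f}\text{ is a forest})=e^{N\Psi(\bar y)+o(N)}$, by Appendix~\ref{app:forest}. For the second moment, specify a synapse by its target, its position among the $d$ inputs, and its source. A forest specified in this way has expected weight $(w/N^\theta)^{n(F)}$. Deleting stars as in Eq.~\eqref{eq:spread} shows that the forests containing a given set $H$ have total expected weight at most $(C/(dN))^{|H|}\,\E\Xi_0$. Two compatible forests with intersection $H$ gain a factor $N^{|H|}$ in joint probability. Summing over $H$ gives $\E\Xi_0^2\le(1+C/d)^{\theta N}(\E\Xi_0)^2$. Changing the inputs of one neuron changes $\log\Xi_0$ by at most $\log(1+\bar y)$. The Paley--Zygmund and bounded differences inequalities therefore give $\Xi_0\simeq e^{N\Psi(y)}$.

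Appendix~\ref{app:forest} also provides numbers $\bar m_R\uparrow1-g$ such that the forests with $|m_R-\bar m_R|\ge\eta$ have expected weight at most $e^{N(\Psi-c+o(1))}$, where $c=c(\eta,R)>0$. A pattern in $\mathcal D$ differs from a forest by at most $\delta_KN$ stars, and each star changes $Nm_R$ by at most $(\theta+1)R$. Apply Eqs.~\eqref{eq:add} and \eqref{eq:upper} to the rasters with $|m_R-\bar m_R|\ge2\eta$. For large $K$, with high probability they contribute at most $K^Ne^{N(\Psi-c/2)}$, which is a vanishing fraction of $Z$.
\end{proof}

Small groups can thus hold only a fraction $(y_*/y)^{1/\theta}$ of the neurons once $y>y_*$. The remainder joins groups of unbounded size, much as in Bose condensation.

\section{Discussion and conclusions}
\label{sec:disc}

The spike-train ensemble has a phase that no theory of the population rate can detect. Under the assumptions of Theorem~\ref{thm:glass}, a single raster from a network with unknown delays is distributed as independent noise at every temperature. Yet in the glass, repeated samples from the same network reveal preferred time differences among a positive fraction of all pairs of neurons. Only a vanishing fraction of these pairs shares a synapse. This gives a precise form to the suggestion of Ref.~\cite{Source} that macrostates beyond the population rate are needed.

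Connectivity works against this order. With many inputs per neuron, support can be arranged in so many ways that no relative timing is preferred. The glass needs delays that are numerous compared with the inputs, with the boundary at $d^\theta\approx K^{\theta-1}$ on the logarithmic scale. At $\gamma=0$, the limiting free energy does not depend on the shape of the delay law within the class \eqref{eq:broad}.

The restrictions should be kept in view. We have assumed one spike per neuron, a one-bin kernel, broad delays and large $K$. The simulations of Ref.~\cite{Source} use small networks and short delays, so the theorems do not describe those runs quantitatively. The statements about $\chi$ require uniform delays and fixed in-degree, and they exclude $\gamma=1-1/\theta$. For $0<\gamma<1-1/\theta$, the critical point and the free energy are characterized combinatorially but not in closed form. We have also not determined the number of pure states in the glass. The most interesting extension is to several spikes per neuron, since one synapse can then support many spikes and the exact repetition of a group may become favourable.

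\appendix

\section{A pruning lemma}
\label{app:prune}

\begin{lemma}\label{lem:prune}
Let $0<\gamma<1$, $\kappa=1/(1-\gamma)$, $b\ge2$ and $\epsilon>0$. There are $L$, $\delta>0$ and $\gamma'\in(0,\gamma)$ with the following property. Every graph on $N$ vertices with degrees at most $b$, no cycle of length at most $L$, and $D_\kappa\le\delta N$ becomes $\gamma'$-sparse after the removal of at most $\epsilon N$ vertices.
\end{lemma}

\begin{proof}
Put $\alpha=(\kappa-1)/(2b)$. Choose $R$ with $(1+\log R)/R\le\epsilon/2$, and then $0<\eta<\min\{\kappa-1,\ \alpha/(2b^{R+1})\}$. Choose $L\ge R$ so that $\gamma':=1-1/(\kappa-\eta)+1/L<\gamma$, and put $\delta=\epsilon\eta/2$.

Let $U_0$ maximize $e(U)-(\kappa+\eta)|U|$. The maximum lies between $0$ and $\delta N-\eta|U_0|$, so $|U_0|\le\epsilon N/2$. Remove $U_0$. By maximality, every remaining set has $e(U)\le(\kappa+\eta)|U|$. By the max-flow min-cut theorem, each remaining edge can split a unit mass between its endpoints so that every vertex carries a total load of at most $\kappa+\eta$.

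Draw an arrow from $u$ to $v$ if $u$ carries at least $\alpha$ of the edge $uv$. Call a vertex \emph{light} if its load is below $(\kappa+1)/2$. From each $v$, explore along arrows until $R$ vertices have been reached or no further vertex can be reached. Call the resulting set $S(v)$. If $|S(v)|<R$, then $S(v)$ spans a forest and no arrow leaves it. Its total load is then less than $(1+b\alpha)|S(v)|=(\kappa+1)|S(v)|/2$, so it contains a light vertex.

Select each vertex independently with probability $(\log R)/R$. Then add $v$ whenever $S(v)$ has size $R$ and was missed. The expected number of chosen vertices is at most $\epsilon N/2$. Hence some set $U_1$ of at most that size meets every $S(v)$ of size $R$.

Suppose that a set $U$ disjoint from $U_0\cup U_1$ has $e(U)>(\kappa-\eta)|U|$. Then
\[
\sum_{v\in U}\big(\kappa+\eta-\mathrm{load}(v)\big)+\big(\text{mass carried by $U$ on edges leaving }U\big)=(\kappa+\eta)|U|-e(U)<2\eta|U| .
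\]
Call a vertex of $U$ \emph{bad} if it is light or has an arrow leaving $U$. Each bad vertex contributes at least $\alpha$ to the left side, so there are fewer than $2\eta|U|/\alpha$ of them.

On the other hand, $S(v)$ contains a bad vertex for every $v\in U$. If $S(v)\not\subseteq U$, the exploration used an arrow leaving $U$. If $S(v)\subseteq U$, then $S(v)$ misses $U_1$, so it has fewer than $R$ vertices and contains a light one. Every vertex of $U$ is thus within distance $R$ of a bad vertex, and $|U|<2\eta b^{R+1}|U|/\alpha$. This contradicts the choice of $\eta$.

After the removal of $U_0\cup U_1$, every subgraph therefore has $|H|\le(\kappa-\eta)v(H)$. A connected subgraph with a cycle has $|H|>L$, so $\ell(H)=|H|-v(H)+1\le\gamma'|H|$. Summing over components proves the lemma.
\end{proof}

\section{Enumeration of forests of stars}
\label{app:forest}

The method is the standard one for labelled forests \cite{FS,BCS}. Let $\Xi^*=(1+y)^N\PP(F_f\text{ is a forest})$. A star with a given head and a given set of $\theta$ distinct sources has weight $y\,\theta!/N^\theta$ in this sum. A tree with $k$ stars has $\theta k+1$ vertices. Let $A(z)=\sum_vA_vz^v$ be the exponential generating function of trees with weight $y\,\theta!$ per star. Then
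\begin{equation}
\Xi^*=\frac{N!}{N^N}\,[z^N]\,e^{NA(z)},\qquad\lim_{N\to\infty}\frac{\log\Xi^*}N=\inf_{z>0}\big[A(z)-\log z\big]-1. \label{eq:saddle}
\end{equation}
The upper bound in the second formula follows from positivity of the coefficients. For the lower bound, truncate $A$ to a polynomial $A^{(R)}$ and choose $z$ to minimize $A^{(R)}(z)-\log z$. The coefficient is then $z^{-N}e^{NA^{(R)}(z)}$ times the probability that a compound Poisson variable of mean $N$ equals $N$. Since $A_1=1$, the local limit theorem shows that this probability is of order $N^{-1/2}$. The truncated minima increase to the infimum in Eq.~\eqref{eq:saddle}.

Let $T=zA'$ count trees rooted at a vertex, and let $Q$ count those whose root is not a head. The root heads at most one star and is a source of any number of stars. Also, the number of vertices of a tree minus $\theta$ times its number of stars is one. These facts give
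\begin{equation}
T=Q\,(1+yT^\theta),\qquad Q=z\exp\big(\theta yQT^{\theta-1}\big),\qquad A=T-\theta yQT^\theta .
\end{equation}
In terms of $\varphi=yT^\theta/(1+yT^\theta)$,
\begin{equation}
z=T(1-\varphi)e^{-\theta\varphi},\qquad A=T(1-\theta\varphi),\qquad\frac{d\log z}{d\varphi}=\frac{1-\theta(\theta+1)\varphi+\theta^2\varphi^2}{\theta\varphi(1-\varphi)} .
\end{equation}
The derivative first vanishes at $\varphi=f_*$. By Pringsheim's theorem, this point gives the radius of convergence, and there $T=(y_*/y)^{1/\theta}$. The derivative of $A-\log z$ with respect to $\log z$ is $T-1$. The infimum in Eq.~\eqref{eq:saddle} is therefore attained at the point $z_0$ where $T=1-g$ and $\varphi=\min(f,f_*)$. Substitution gives $\Psi(y)$ of Eq.~\eqref{eq:Psi}.

\emph{The critical point.} For $y>y_*$ we have $y\Psi'=f_*+(1/\theta-f_*)g<1/\theta$. Since $1-\theta f_*=\theta^2f_*(1-f_*)$, the derivative of $y\Psi'$ with respect to $\log y$ is $f_*(1-f_*)(1-g)$. The derivative of $f$ is $f(1-f)$, which is larger as long as $f\le1/2$. For $f>1/2$ we have $f>1/\theta>y\Psi'$. Thus $\Psi(y)<\log(1+y)$ for all $y>y_*$. In other words, $\PP(F_f\text{ is a forest})=e^{-o(N)}$ exactly when $f\le f_*$.

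If $f\le f_*$, concentration of $D_1$ now forces $\bar D(f,1)=0$. Conversely, suppose that $\bar D(f,1)=0$. The quantity $\ell(F_f)$ is at most $D_1(F_f)$ plus the number of components that contain a cycle. The latter number is $o(N)$ with high probability, because the expected number of cycles of each fixed length is bounded. So $\ell(F_f)=o(N)$ with high probability. Deleting one star per loop and counting as in Eq.~\eqref{eq:add} gives $\PP(F_f\text{ is a forest})=e^{-o(N)}$, and hence $f\le f_*$. This proves Eq.~\eqref{eq:fstar}, together with $\ell(F_{f_*})=o(N)$.

\emph{Group sizes.} Insert the factor $e^{tNm_R}$ into $\Xi^*$ and bound the coefficient at the same point $z_0$. The result is at most
\[
\exp\Big\{N\Big[\Psi+\sum_{v\le R}(e^{tv}-1)A_vz_0^v\Big]+o(N)\Big\}.
\]
Put $\bar m_R=\sum_{v\le R}vA_vz_0^v$, which increases to $T(z_0)=1-g$. Taking $t$ small, of either sign, shows that the forests with $|m_R-\bar m_R|\ge\eta$ have total weight at most $e^{N(\Psi-c)+o(N)}$, for some $c=c(\eta,R)>0$. Replacing $y$ by $\bar y$ changes each weight by a factor of at most $e^{N|\log(\bar y/y)|}$, which gives the form used in Theorem~\ref{thm:forest}.

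\end{document}
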